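# Phantom manifolds in alternating diffusion: the limits of nuisance removal

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating diffusion is meant to keep the manifold shared by two sensors and to discard the variables seen by only one. We determine how regular the law of these nuisance variables must be. We treat the population operator with Gaussian kernels of bandwidth $\epsilon$, when the common and nuisance spaces are smooth closed manifolds and the common variable has a smooth positive density. The answer depends on the modulus of continuity of the positive conditional nuisance densities.

If the modulus is $o(r^{1/3})$, alternating diffusion converges spectrally to its nuisance-free limit. For $C^\alpha$ densities with $1/3<\alpha<1$, simple eigenvalues converge at the rate $\epsilon^{(3\alpha-1)/2}$, which is optimal. If the modulus is $O(r^{1/3})$, the nuisance can only add a bounded drift, and every smooth drift occurs. Under any modulus of larger order, the manifold itself can be lost. One circle-valued nuisance, with density arbitrarily close to uniform, can make the rescaled eigenvalues converge to the Laplace–Beltrami spectrum of any prescribed closed submanifold of positive dimension and codimension.

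## 1. Introduction

When two instruments record the same system, each also records effects of its own. A basic task in sensor fusion is to separate the shared information from these nuisance effects without a model for either. Alternating diffusion (AD), introduced by Lederman and Talmon [1], builds a diffusion map operator [2] for each sensor and applies the two in turn. Each step resamples the nuisance of the other sensor, so the process reduces to a Markov chain on the common variable.

Talmon and Wu [3] studied this chain when the common variable lies on a manifold. They expanded the operator for small bandwidth in a model without nuisance variables. Their Corollary 3.3 carries the expansion over to the full model, with no regularity assumption on the conditional nuisance laws and with a limit that does not depend on them. Later expansions for related operators [4, 5] assume $C^4$ densities and omit the nuisance, while [6] treats high-dimensional additive noise. For a single sensor, spectral convergence follows from variational arguments for continuous densities [7]. Wormell and Reich [8] obtained rates on flat tori for densities smoother than $C^{3/2}$, using semigroups and negative Sobolev norms. We are not aware of earlier work that determines which regularity of the nuisance law AD needs.

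The question matters because the AD chain is in general not reversible. We will see that a small, rapidly varying nuisance law can push it steadily in any chosen direction. This paper makes three contributions. (i) We prove spectral convergence for nuisance densities with modulus $o(r^{1/3})$, and find the optimal rate for Hölder densities. (ii) We show that at modulus $O(r^{1/3})$ the metric survives, but the nuisance can add any smooth drift. (iii) We show that under any modulus of larger order, AD can report the spectrum of a *phantom manifold* whose dimension and topology differ from those of the common manifold.

Several ideas come from other fields. Transport created by switching between reversible dynamics is the ratchet effect [9]. The exponent $1/3$ arises from a cubic flux, as in Onsager's problem for the Euler equations. Our upper bound is modeled on [10, 11], and our use of a lacunary series on Eyink's example [12]. Localizing a Laplacian on a submanifold by a strong gradient field is the Witten deformation [13, 14].

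Section 2 sets up the model, Section 3 states the results, and Section 4 constructs the examples. Section 5 concludes. The proofs for Sections 3 and 4 are in the Appendix.

## 2. The Model and the Alternating Diffusion Operator

### 2.1. Common manifold model

**Geometric model.** The common manifold $M$ carries two metrics $g_1,g_2$. Sensor $i$ observes $\xi=(x,y_i)\in M\times N_i$, where $N_i$ is its nuisance space. As in [3, Section 2], it measures the product distance
$$d(\xi,\xi')^2=d_{g_i}(x,x')^2+d_{N_i}(y_i,y_i')^2 .$$

**Statistical model.** The nuisances are independent given $x$, and the joint law is
$$\nu=\mu(dx)\,q_1(x,y_1)m_1(dy_1)\,q_2(x,y_2)m_2(dy_2),\qquad \int q_i(x,y)\,m_i(dy)=1 .$$

**Assumption 2.1.** The following conditions hold throughout.

- (A1) $M$ is smooth, closed and connected, and $g_1,g_2$ are smooth. The probability measure $\mu$ has a smooth positive density $p_i$ with respect to the volume of $g_i$.
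- (A2) $N_i$ is a smooth closed connected Riemannian manifold, possibly a point, and $m_i$ is its normalized volume.
- (A3) $q_i$ is continuous and positive on $M\times N_i$.

The quantity that governs the results is the modulus of continuity
$$\omega_q(r)=\max_i\ \sup\{|q_i(\xi)-q_i(\xi')|:\ d(\xi,\xi')\le r\}.$$

| Symbol | Meaning |
|---|---|
| $\epsilon$, $h=\sqrt\epsilon$ | bandwidth and its length scale |
| $d\xi$ | integration against $\mu\otimes m_i$ |
| $bf$ | derivative of $f$ along the vector field $b$ |
| $\Vert\cdot\Vert$ | operator norm on $L^\infty(M)$ |
| $\rightharpoonup$ | weak-$*$ convergence in $L^\infty$ |

### 2.2. Observable and effective operators

Put
$$K_i(\xi,\xi')=\frac{e^{-d(\xi,\xi')^2/\epsilon}}{\int e^{-d(\xi,\xi'')^2/\epsilon}\,d\xi''},\qquad \bar q_i=K_iq_i,$$
where a kernel and its integral operator have the same name. The observable operator of sensor $i$ is
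$$D^{(i)}F(\xi)=\frac1{\bar q_i(\xi)}\int K_i\big(\xi,(x',y_i')\big)F(x',y_1',y_2')\,d\nu .$$
The observable AD operator is $D=D^{(2)}D^{(1)}$. Let $\mathcal E$ be conditional expectation given $x$. The effective operators of [3] act on functions on $M$ by
$$P_if=\mathcal ED^{(i)}f=\int q_i\,\frac{K_i(q_if)}{\bar q_i}\,dm_i,\qquad P=P_2P_1 . \tag{2.1}$$

**Lemma 2.2.** $D$ and $P$ have the same nonzero eigenvalues, with the same algebraic multiplicities.

*Proof.* The range of $D$ consists of functions of $(x,y_2)$. On such functions, conditional independence gives $D=(D^{(2)}P_1)\mathcal E$. The same two factors in the other order give $P=\mathcal E(D^{(2)}P_1)$. ∎

Thus the eigenvalues studied below are those of the operator built from the observations.

### 2.3. Convergence to a diffusion

The nuisance-free generator, which is the deformed Laplacian of this model, is
$$L=L_1+L_2,\qquad L_i=\tfrac14\big(\Delta_{g_i}+2\langle\nabla\log p_i,\nabla\,\cdot\,\rangle_{g_i}\big).$$
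It differs by a smooth vector field from $\Delta_g$, where the metric $g$ is defined by $g^{-1}=\frac14(g_1^{-1}+g_2^{-1})$.

**Definition 2.3.** Let $b$ be a bounded measurable vector field. We say that *AD converges to $L+b$* if, for all $0<s<T$,
$$\sup_{s\le n\epsilon\le T}\big\|P^n-e^{n\epsilon(L+b)}\big\|\to0\qquad(\epsilon\to0).$$

This is convergence of transition laws in total variation, uniformly in the starting point. It implies spectral convergence.

**Lemma 2.4.** Suppose AD converges to $\mathcal L=L+b$ with $b$ smooth. Let $\Lambda>0$ be such that no eigenvalue of $\mathcal L$ has real part $-\Lambda$. Consider the eigenvalues $z$ of $P$ with $|z|^{\lfloor1/\epsilon\rfloor}>e^{-\Lambda}$. The numbers $\epsilon^{-1}\log z$ converge, with multiplicities, to the eigenvalues of $\mathcal L$ with real part above $-\Lambda$. The corresponding spectral projections converge in norm.

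*Proof.* We use continuity of Riesz projections under norm convergence [15, Chapter IV, §3]. The projection $\Pi_\epsilon$ of $P^{\lfloor1/\epsilon\rfloor}$ for $\{|\zeta|>e^{-\Lambda}\}$ converges to the finite-rank projection $\Pi$ of $e^{\mathcal L}$. By dominated convergence,
$$R_\epsilon=\Big(1-\frac{P-1}{\epsilon}\Big)^{-1}=\epsilon\sum_{n\ge0}(1+\epsilon)^{-n-1}P^n\ \longrightarrow\ R=\int_0^\infty e^{-t}e^{t\mathcal L}dt$$
in norm. Hence $R_\epsilon\Pi_\epsilon\to R\Pi$. The nonzero eigenvalues of these operators are $(1-(z-1)/\epsilon)^{-1}$ and $(1-\lambda)^{-1}$, with $z$ and $\lambda$ as in the statement. ∎

## 3. Analysis of nuisance removal

The first theorem says when the nuisance disappears, and how fast.

**Theorem 3.1.**

(a) If $\omega_q(r)=o(r^{1/3})$, then AD converges to $L$.

(b) Let $q_1,q_2\in C^\alpha$ with $1/3<\alpha<1$, and let $\lambda$ be an algebraically simple eigenvalue of $L$. The corresponding eigenvalue $z$ of $D$ satisfies
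$$\epsilon^{-1}\log z=\lambda+O(\epsilon^{(3\alpha-1)/2}).$$

(c) Suppose also that $\lambda\ne0$, that $N_1$ is a circle and that $q_2=1$. There are $q_1\in C^\alpha$ and $c\neq0$ for which
$$\epsilon^{-1}\log z=\lambda+(c+o(1))\,\epsilon^{(3\alpha-1)/2}.$$

At the critical regularity, the second-order part of the limit is still correct, but the first-order part is arbitrary.

**Theorem 3.2.**

(a) If $q_1,q_2\in C^{1/3}$, every sequence $\epsilon\to0$ has a subsequence along which AD converges to $L+b$ for some bounded measurable vector field $b$.

(b) Let $N_1$ be a circle and $q_2=1$. For every smooth vector field $b$ there is $q_1\in C^{1/3}$, as close to $1$ in the uniform norm as desired, such that AD converges to $L+b$.

Part (b) shows that the expansion in [3, Corollary 3.3], read with a remainder uniform on $M$, needs an additional hypothesis. By telescoping, such an expansion would force a limit independent of $q_1$.

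The third theorem shows that immediately below this regularity, even the dimension can be lost.

**Theorem 3.3.** Let $N_1$ be a circle and $q_2=1$. Let $\omega(r)/r^{1/3}\to\infty$ as $r\to0$. Let $\Sigma\subset M$ be a smooth closed embedded submanifold with $0<\dim\Sigma<\dim M$, with the metric induced by $g$. Denote the eigenvalues of $-\Delta_\Sigma$ by $0=\lambda_0(\Sigma)\le\lambda_1(\Sigma)\le\cdots$.

There is a density $q_1$, as close to $1$ in the uniform norm as desired, with $\omega_q(r)=O(\omega(r))$ and the following property. If $z_0,z_1,\dots$ are the eigenvalues of $D$ in order of nonincreasing modulus, then
$$\lim_{\epsilon\to0}\epsilon^{-1}\log z_k=-\lambda_k(\Sigma)\qquad\text{for every }k .$$
Moreover, the stationary law of $P$ converges weakly to the normalized volume of $\Sigma$.

The density is independent of $\epsilon$, and no subsequence is taken. For example, two sensors can observe a uniform point of the round $S^3$ without distortion while AD returns the spectrum of a flat two-torus. A disconnected $\Sigma$ gives the spectrum of data with several clusters. By Nash's theorem, every closed Riemannian manifold embeds isometrically in a flat torus that is a product of circles, and hence in a round sphere. So every closed Riemannian manifold of positive dimension is a phantom of some sphere.

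A single sensor has no such instability. If $|q_1-1|\le\eta<1$, the min–max principle shows that each eigenvalue of $1-D^{(1)}$ on $M\times N_1$ changes by a factor of at most $(1+\eta)^2/(1-\eta)^2$, for every $\epsilon$.

All three theorems come from one explicit vector field. Fix a sensor and drop its index. Set $\delta(\xi,\xi')=q(\xi')-q(\xi)$ and
$$\langle F\rangle=\int K(\xi,\xi')F(\xi,\xi')\,d\xi',\qquad \langle F\rangle'=\int\nabla_xK(\xi,\xi')\,F(\xi,\xi')\,d\xi',$$
with the gradient taken in the metric of that sensor.

**Definition 3.4 (Nuisance flux).** The flux of the sensor is
$$J(x)=\int\frac{\Gamma}{4q^2}\,m(dy),\qquad \Gamma=\big(\langle\delta^2\rangle-\langle\delta\rangle^2\big)\langle\delta\rangle'+\langle\delta\rangle\langle\delta^2\rangle'-\tfrac12\langle\delta^3\rangle' . \tag{3.1}$$

The flux has three increments and one derivative of the kernel, so $|J|\le C\omega_q(h)^3/h$. This is the source of the exponent $1/3$. The drift that the nuisance causes in a single step has only the bound $C\omega_q(h)^2/h+Ch$. The main work is to show that its quadratic part averages out.

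**Proposition 3.5.** Let $\epsilon\to0$ along a sequence. The densities may depend on $\epsilon$, provided they stay between two positive constants and $\omega_q(h)=O(h^{1/3})$. If $J_1+J_2\rightharpoonup b$, then AD converges to $L+b$.

## 4. Nuisance variables with a prescribed flux

Let $N_1$ be a circle, and fix $\alpha\in[1/3,1)$ and smooth vector fields $b_0,b_1$ on $M$. Gradients in this section refer to $g_1$.

**Waves.** Fix a large integer $k_0$. Call a sequence $A$ *admissible* if $A_k=0$ for $k\le k_0$ and $0\le A_k-A_{k-1}\le1/k$. Put
$$W_A(\theta)=\sum_{k\ge1}A_k2^{-k\alpha}\sin(2^k\theta),\qquad k(h)=\lfloor\log_2(1/h)\rfloor .$$
Since $A_k\le1+\log k$, the supremum of $|W_A|$ tends to zero as $k_0\to\infty$, uniformly in $A$. Splitting the series at $k(h)$ gives, uniformly in $A$,
$$|W_A(\theta+s)-W_A(\theta)|\le C\min\big\{(1+A_{k(h)})h^\alpha(1+|s|/h),\ |s|^{3\alpha/4}\big\}. \tag{4.1}$$
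We also need the function
$$\Psi(\tau)=2^{-\alpha-3}\sum_{k\in\mathbb Z}(2^k\tau)^{1-3\alpha}\Big(e^{-(2^k\tau)^2/2}-e^{-5(2^k\tau)^2/4}\Big).$$
The series converges because $\alpha<1$. Its sum is positive and continuous, and $\Psi(2\tau)=\Psi(\tau)$.

**Directions.** Every smooth vector field is a finite sum $\sum a_l^3\nabla\theta_l$, where $a_l,\theta_l$ are smooth and $|\nabla\theta_l|=1$ near $\operatorname{supp}a_l$. Indeed, gradients of distance functions give local frames, and a partition of unity gives terms $c\nabla\theta$. If $\chi$ is a cutoff equal to $1$ on $\operatorname{supp}c$, then
$$6c=(c+\chi)^3+(c-\chi)^3-2c^3.$$

Decompose $b_0$ and $b_1$ in this way, using disjoint sets of indices $l$. Fix an admissible $A^\circ$ that is eventually equal to $1$. Let $W_l=W_{A^\circ}$ for the terms of $b_0$, and $W_l=W_A$ for those of $b_1$.

**The density.** Choose disjoint open arcs $I_l\subset N_1$ and one further arc $I_*$. On $I_l$, let $s=s(y)$ be an affine coordinate with range $(1,4)$, and let $\vartheta_l(y)$ have arclength derivative $(4^s-1)^{1/2}$. Choose $\zeta\in C_c^\infty(1,4)$ with $\sum_{k\in\mathbb Z}\zeta(s+k)^3=1$. Define
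$$\Theta_l=\theta_l(x)+\vartheta_l(y),\qquad \tilde a_l=-c_l\,a_l(x)\,\zeta(s)\,2^{s(1-3\alpha)/3},\qquad c_l^{-3}=\frac{m_1(I_l)}3\int_0^1\Psi(2^s)\,ds .$$
Thus $|\nabla\Theta_l|=2^s$ on $\operatorname{supp}\tilde a_l$. Take $\beta\in C_c^\infty(I_*)$ with $\int\beta\,dm_1=1$, and set
$$q_A=\begin{cases}\big(1+\frac13\tilde a_lW_l(\Theta_l)\big)^3&\text{on }M\times I_l,\\ 1-\rho(x)\beta(y)&\text{elsewhere,}\end{cases}\qquad \rho(x)=\sum_l\int_{I_l}(q_A-1)\,dm_1 . \tag{4.2}$$
Then $\int q_A\,dm_1=1$. For large $k_0$, all the $q_A$ are uniformly close to $1$, and in particular positive.

The cube in (4.2) cancels the factor $q^{-2}$ in the flux. Varying the frequency with $y$ averages out the periodic dependence of $\Psi$ on $\log h$.

**Lemma 4.1.** Let $q_1=q_A$ and $q_2=1$. Then $J_2=0$ and $\omega_q(h)\le C(1+A_{k(h)})h^\alpha$. Let $h\to0$, where the admissible sequence $A$ may depend on $h$ and $A_{k(h)}$ stays bounded. Then
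$$h^{1-3\alpha}J_1-b_0-A_{k(h)}^3\,b_1\rightharpoonup0 .$$

## 5. Conclusions

For Gaussian kernels and manifold-valued nuisances, the modulus $r^{1/3}$ separates three regimes. AD recovers the nuisance-free operator above this regularity, recovers it up to a drift at this regularity, and can return the spectrum of another manifold below it. The results concern the transition laws and eigenvalues of the population operator. We have not treated finite samples, other kernels, or the singular vectors used in [3, Algorithm 1]. The examples lie within the metric nuisance model of [3], whereas the positive results use the manifold structure in (A2).

## Appendix A. Proofs

Write $S=e^{\epsilon L}$, $\ell=\log(1/h)$ and $\kappa=h+\omega_q(h)$. Times are at most a fixed $T$, and $h$ is small. In A.1 and A.2, constants depend on the densities $q_i$ only through their upper and lower bounds. Subdividing a geodesic gives
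$$|\delta(\xi,\xi')|\le\kappa\,\big(1+d(\xi,\xi')/h\big). \tag{A.1}$$

The kernel factors as $K(\xi,\xi')=G(x,x')H(y,y')$, where $G$ and $H$ are the normalized Gaussian kernels on $(M,\mu)$ and $(N,m)$. All moments of $d/h$ under these kernels are bounded. In normal coordinates, the normalizer of $K$ is a constant times $p(x)+O(\epsilon)$, and its logarithmic $x$-derivative is bounded. Hence, for almost every pair of points,
$$\frac{H(y',y)}{H(y,y')}=1+O(\epsilon),\qquad \frac{K(\xi',\xi)}{K(\xi,\xi')}=1+O(h+d),\qquad \nabla_xK=K\Big(\frac2\epsilon\exp_x^{-1}x'+e(x)\Big), \tag{A.2}$$
with $e(x)=O(1)$. Squared distances are Lipschitz, so the cut locus does not affect the differentiations and integrations by parts below.

### A.1. One step of the chain

**Lemma A.1.** The kernel $k_t$ of $e^{tL}$ satisfies
$$\int|\nabla_x^a\nabla_{x'}^ck_t(x,x')|\,\mu(dx')\le C_{a,c}\,t^{-(a+c)/2}. \tag{A.3}$$
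For $\tilde G=G_2G_1$ or $G_1G_2$,
$$\|(\tilde G-S)f\|_\infty\le C\min\{h\|f\|_\infty,\ h^2\|f\|_{C^1},\ h^4\|f\|_{C^3}\}. \tag{A.4}$$

*Proof.* We use the heat kernel expansion [16, Theorem 2.30]. With respect to the volume of $g$, the kernel of $e^{tL}$ is
$$(4\pi t)^{-\dim M/2}e^{-d_g^2/4t}\sum_{j\le j_0}t^j\Phi_j(x,x')$$
plus a remainder. The $\Phi_j$ are smooth and supported near the diagonal, and $\Phi_0(x,x)=1$. For large $j_0$, the remainder is smaller than any given power of $t$ in any given $C^k$ norm. This gives (A.3).

In a chart centered at $x$, let $\gamma$ be the centered Gaussian measure with covariance $\frac\epsilon2(g_1^{-1}+g_2^{-1})(x)$. The expansion shows that $|S(x,\cdot)-\gamma|$ integrates each weight $(1+d/h)^k$ to $O(h)$. Freezing $g_i$ and $p_i$ at $x$ and convolving two Gaussians shows the same for $|\tilde G(x,\cdot)-\gamma|$. Since $(\tilde G-S)1=0$, the first two bounds in (A.4) follow.

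For the third, write $f$ as a cut-off Taylor polynomial of degree two at $x$, plus $O(d^3\|f\|_{C^3})$. The remainder contributes $O(h\cdot h^3\|f\|_{C^3})$. On the polynomial, use $S=1+\epsilon L+O(\epsilon^2)$ and the usual expansion $G_i=1+\epsilon L_i+O(\epsilon^2)$ on $C^4$ functions [2]. ∎

**Lemma A.2.** For either sensor, let $B=\frac12\int(q/\bar q)\nabla_x\bar q\,dm$. Then $|B_i|\le C\kappa^2/h$, and
$$\|(P_i-G_i)f\|_\infty\le C\kappa^2\min\{\|f\|_\infty,\ h\|f\|_{C^1}\},\qquad (P_i-G_i)f=\epsilon B_if+O(\epsilon\kappa^2\|f\|_{C^2}).$$

*Proof.* Let $\hat q=Hq$ be the average in $y$ alone, so that $\bar q=G\hat q$. By (2.1), $P_i$ has kernel $G(1+w)$, where
$$w(x,x')=\int\frac{q(x,y)}{\bar q(x,y)}\big(\hat q(x',y)-\bar q(x,y)\big)\,m(dy),\qquad \int Gw\,\mu(dx')=0 .$$
By (A.2), $\int\hat q\,dm$ and $\int\bar q\,dm$ are $1+O(\epsilon)$. By (A.1), $q/\bar q=1+O(\kappa)$, and the difference in parentheses is $O(\kappa(1+d/h))$. Hence $|w|\le C\kappa^2(1+d/h)$.

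The last formula in (A.2) gives $\int Gw\exp_x^{-1}x'\,\mu(dx')=\epsilon B$. All the claims now follow by Taylor expansion in
$$(P_i-G_i)f(x)=\int Gw\,\big(f(x')-f(x)\big)\,\mu(dx').\qquad∎$$

The next lemma shows that $B$ equals the flux, up to a term that is small in the weak norm
$$\|Z\|_*=h\|Z\|_\infty+\sup\Big\{\Big|\int\varphi Z\,d\mu\Big|:\ \varphi\in C^\infty(M),\ \|\varphi\|_{W^{1,1}}\le1\Big\}.$$

**Lemma A.3.** We have $B_if=J_if+Z+O(\kappa^4h^{-1}\|f\|_{C^1})$, where $\|Z\|_*\le C\kappa^2\|f\|_{C^2}$.

*Proof.* Let $v=K(q^2)-\bar q^2=\langle\delta^2\rangle-\langle\delta\rangle^2$. Since $\langle1\rangle'=0$, we have $\langle\delta\rangle'=\nabla_x\bar q$ and $\langle\delta^2\rangle'=\nabla_xK(q^2)-2q\nabla_x\bar q$. Therefore
$$2(q-\bar q)\nabla_x\bar q=\nabla_xv-\langle\delta^2\rangle' .$$
Introduce the symmetric function $\Xi=2\delta^2/(q(\xi)+q(\xi'))$. With $q$ and $\bar q$ evaluated at $\xi$,
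$$\frac{\nabla_xv}{\bar q}=\nabla_x\frac v{\bar q}+\frac{v\langle\delta\rangle'}{\bar q^2},\qquad \frac{\delta^2}{\bar q}=\Xi+\frac{\delta^2(\delta-2\langle\delta\rangle)}{\bar q\,(2q+\delta)} .$$
Substituting gives the exact identity
$$B=\nabla F-\frac14\int\langle\Xi\rangle'dm+\frac14\int\Big[\frac{v\langle\delta\rangle'}{\bar q^2}-\Big\langle\frac{\delta^2(\delta-2\langle\delta\rangle)}{\bar q\,(2q+\delta)}\Big\rangle'\Big]dm, \tag{A.5}$$
where
$$F=\int\Big(\frac{\bar q-1}2+\frac v{4\bar q}\Big)dm=O(\kappa^2).$$
Replacing the denominators by $q^2$ and $2q^2$ shows that the last term of (A.5) is $J+O(\kappa^4/h)$.

Let $Z$ be the first two terms of (A.5) applied to $f$. The bounds on $B$ and $J$ give $h\|Z\|_\infty\le C\kappa^2\|f\|_{C^1}$. It remains to test these two terms against $Y=\varphi\nabla f$. Integration by parts bounds the first by $C\kappa^2\|Y\|_{W^{1,1}}$.

For the second, let $K_s$ be the symmetrization of $K$, so that $K_s\le CK$. By (A.2),
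$$Y(x)\cdot\nabla_xK=\frac2\epsilon K_s\,Y(x)\cdot\exp_x^{-1}x'+O\big(K(1+d/h)^2|Y(x)|\big).$$
After multiplication by $\Xi$ and integration, the error is $O(\kappa^2\|Y\|_{L^1})$. In the main term we symmetrize in $\xi,\xi'$. If $c:[0,1]\to M$ is the minimizing geodesic from $x$ to $x'$, then
$$\big|Y(x)\cdot\exp_x^{-1}x'+Y(x')\cdot\exp_{x'}^{-1}x\big|=\Big|\int_0^1\nabla_{\dot c}Y\cdot\dot c\,ds\Big|\le d(x,x')^2\int_0^1|\nabla Y|(c(s))\,ds .$$
Integrate out $y,y'$ and write $x'=\exp_xu$. The main term is then at most
$$C\kappa^2\int_0^1\int_{TM}h^{-\dim M}e^{-|u|^2/2\epsilon}\,|\nabla Y|(\exp_xsu)\,du\,dx\,ds .$$
The geodesic flow preserves $|u|$ and the Liouville measure $du\,dx$, so this is at most $C\kappa^2\|\nabla Y\|_{L^1}$. Finally, $\|Y\|_{W^{1,1}}\le C\|\varphi\|_{W^{1,1}}\|f\|_{C^2}$. ∎

### A.2. Many steps of the chain

We repeatedly use the fact that Markov operators contract $L^\infty$, together with the telescoping identity
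$$\tilde P^n-S^n=\sum_{j=0}^{n-1}\tilde P^{\,n-1-j}(\tilde P-S)S^j . \tag{A.6}$$

**Lemma A.4.** For $\tilde P=P_2P_1$ or $P_1P_2$,
$$\|\tilde P^nZ\|_\infty\le C\|Z\|_*\big[((n+1)\epsilon)^{-1/2}+(1+\kappa^2/h)\ell\big].$$

*Proof.* By (A.3) and the definition of the norm,
$$\|S^jZ\|_\infty\le C((j+1)\epsilon)^{-1/2}\|Z\|_*\quad(j\ge0),\qquad \|S^jZ\|_{C^1}\le C(j\epsilon)^{-1}\|Z\|_*\quad(j\ge1).$$
Lemmas A.1 and A.2 give
$$\|(\tilde P-S)f\|_\infty\le C(h+\kappa^2)\min\{\|f\|_\infty,\ h\|f\|_{C^1}\}.$$
So the $j$th term of (A.6), applied to $Z$, is at most $C(1+\kappa^2/h)(j+1)^{-1}\|Z\|_*$. Sum over $j$. ∎

Define $\mathcal Jf=P_2(J_1f)+J_2f$, so that $\|\mathcal Jf\|_\infty\le C\kappa^3h^{-1}\|f\|_{C^1}$. Put $\eta=\kappa^2(1+\kappa^2/h)\ell^2$.

**Lemma A.5.** For $n\ge1$,
$$P^n=S^n+\epsilon\sum_{j=1}^{n-1}P^{n-1-j}\mathcal JS^j+E_n, \tag{A.7}$$
where $\|E_n\|\le C(h+\eta)(n\epsilon)^{-1/2}$. For each smooth $f$, also $\|E_nf\|_\infty\le C_f\,\eta$.

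*Proof.* We have $P-G_2G_1=P_2(P_1-G_1)+(P_2-G_2)G_1$ and $G_1f-f=O(\epsilon\|f\|_{C^2})$. Lemmas A.1 and A.2 therefore give
$$(P-S)f=\epsilon P_2(B_1f)+\epsilon B_2f+O\big(\epsilon\kappa^2\|f\|_{C^2}+\epsilon^2\|f\|_{C^3}\big).$$
Apply Lemmas A.3 and A.4, using $P^kP_2=P_2(P_1P_2)^k$. This yields
$$\|P^k(P-S-\epsilon\mathcal J)f\|_\infty\le C\epsilon\kappa^2\|f\|_{C^2}\big[((k+1)\epsilon)^{-1/2}+(1+\kappa^2/h)\ell\big]+C\epsilon^2\|f\|_{C^3}.$$
Insert this into (A.6) for $j\ge1$, with $\|S^jf\|_{C^a}\le C(j\epsilon)^{-a/2}\|f\|_\infty$. The term $j=0$ has norm $O(h+\kappa^2)$. Thus
$$\|E_n\|\le C(h+\kappa^2)+C\kappa^2\sum_{j=1}^{n-1}\frac{((n-j)\epsilon)^{-1/2}+(1+\kappa^2/h)\ell}{j}+Ch\sum_{j\ge1}j^{-3/2},$$
which gives the first bound. For smooth $f$, the norms $\|S^jf\|_{C^3}$ are bounded and the term $j=0$ is $O(h\kappa^2)$. The same summation gives the second bound. ∎

**Proof of Proposition 3.5.** Here $\eta=O(h^{1/3}\ell^2)$, and $\mathcal J:C^1\to L^\infty$ is uniformly bounded. Also $\mathcal Jf\rightharpoonup bf$ for $f\in C^1$. This holds because $\|P_2-G_2\|\to0$ and $G_2^*\varphi\to\varphi$ uniformly for continuous $\varphi$.

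The semigroup $U(t)=e^{t(L+b)}$ is the solution of
$$U(t)=e^{tL}+\int_0^tU(t-s)\,b\,e^{sL}ds . \tag{A.8}$$
Iteration gives a series whose $j$th term has norm at most $C^jt^{j/2}/\lfloor j/2\rfloor!$, by (A.3). The series shows that for $t>0$ the operator $U(t)$ is norm-continuous in $t$. It also shows that $U(t)$ maps bounded weak-$*$ null sequences to uniformly null ones, since $e^{sL}$ does.

For $s>0$, the map $e^{sL}:L^\infty\to C^1$ is compact and norm-continuous in $s$. Consequently $\|U(t)(\mathcal J-b)e^{sL}\|\to0$, uniformly for $s,t$ in compact subsets of $(0,T]$. Both $\|U(t)\mathcal Je^{sL}\|$ and $\|U(t)be^{sL}\|$ are at most $Cs^{-1/2}$. Hence the sum
$$\epsilon\sum_{j=1}^{n-1}U((n-1-j)\epsilon)\,\mathcal JS^j$$
differs from the integral in (A.8) at $t=n\epsilon$ by $o(1)$, uniformly in $n$.

Let $e_n=\|P^n-U(n\epsilon)\|$, so that $e_0=0$. Subtracting (A.8) from (A.7) gives
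$$e_n\le o(1)(n\epsilon)^{-1/2}+C\epsilon\sum_{j=1}^{n-1}(j\epsilon)^{-1/2}e_{n-1-j}.$$
Iterating this inequality, with the same factorial gain as above, gives $e_n\le o(1)(n\epsilon)^{-1/2}$. ∎

### A.3. The flux of the examples

**Proof of Lemma 4.1.** Since $q_2$ is constant, $J_2=0$. In the integrals defining $\rho$, use $\Theta_l(x,y)$ in place of $y$ as the integration variable. This is allowed because $\vartheta_l'>0$. It moves all dependence on $x$ into smooth factors, so $\rho$ is bounded in $C^1$ uniformly in $A$. The bound on $\omega_q$ now follows from (4.1).

*Reduction to one variable.* Fix $\xi\in\operatorname{supp}\tilde a_l$, drop the index $l$, and write $\xi'=\exp_\xi u$. Taylor expansion and the second bound in (4.1) give
$$\delta=q^{2/3}\,\tilde a\,\big[W(\Theta+\nabla\Theta\cdot u)-W(\Theta)\big]+O\big(|u|+|u|^{3\alpha/2}\big),$$
with all coefficients evaluated at $\xi$. The error is $o(h^\alpha)(1+|u|/h)^2$. If $\xi$ lies outside all these supports, then $\delta=O(|u|)$ and $\Gamma=O(h^2)=o(h^{3\alpha-1})$.

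The expression $\Gamma$ is cubic in $\delta$. At the cost of $o(h^{3\alpha-1})$, we may drop the error in $\delta$. By (A.2), we may also replace $K$ and $\nabla_xK$ by their Euclidean Gaussian versions. The variable $\nabla\Theta\cdot u$ then has variance $\tau^2/2$, where $\tau=h|\nabla\Theta|=2^sh$. Conditioning on it gives
$$\frac\Gamma{4q^2}=\frac14\tilde a^3\,\Gamma_\tau(\Theta)\,\nabla\theta+o(h^{3\alpha-1}), \tag{A.9}$$
where $\Gamma_\tau$ is the expression $\Gamma$ for the function $W$ on the line and the kernel $e^{-t^2/\tau^2}/(\tau\sqrt\pi)$.

*Truncation.* Keep only the modes of $W$ with $R^{-1}\le2^kh\le R$. The increment of the discarded part over a distance $t$ is at most
$$C\big(R^{\alpha-1}+R^{-\alpha}\log R\big)\,h^\alpha(1+|t|/h).$$
So $h^{1-3\alpha}\Gamma_\tau$ changes by an amount that tends to zero as $R\to\infty$, uniformly in $h$.

For fixed $R$, what remains of $h^{1-3\alpha}\tilde a^3\Gamma_\tau(\Theta)$ is a sum of boundedly many terms $c_n(\xi)e^{in\Theta}$, with $c_n$ bounded in $C^1$. Every nonzero frequency satisfies $|n|\ge1/(Rh)$, and $\nabla\Theta\ne0$ on $\operatorname{supp}\tilde a$. Integration by parts shows that these terms tend weakly to zero. Only the mean of $\Gamma_\tau$ over a period remains.

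*The mean.* Let $w_j$ be the convolution of $W^j$ with the one-dimensional kernel. Expanding (3.1) gives
$$\Gamma_\tau=\Big(w_1w_2-\frac{w_1^3}3-\frac{w_3}2\Big)'+\frac12\big(Ww_2'+W^2w_1'\big)-W(w_1^2)' .$$
The first term has mean zero. So does the second, because convolution with an even kernel is symmetric and differentiation is antisymmetric.

Write $W=\sum\beta_k\sin2^k\theta$ and $\gamma_k=e^{-4^k\tau^2/4}$. Then $w_1=\sum\beta_k\gamma_k\sin2^k\theta$ and $\gamma_{k+1}=\gamma_k^4$. The only resonance among three powers of two is $2^k+2^k=2^{k+1}$. Hence
$$\operatorname{mean}\Gamma_\tau=-\frac12\sum_k2^k\beta_k^2\beta_{k+1}\big(\gamma_k^2-\gamma_k^5\big).$$
On the retained modes, $\beta_k=(A_{k(h)}+o(1))2^{-k\alpha}$. Let $h\to0$ and then $R\to\infty$. Up to a weakly null term, $h^{1-3\alpha}$ times (A.9) becomes
$$-A_{k(h)}^3\,\tilde a^3\,2^{s(3\alpha-1)}\Psi(2^sh)\,\nabla\theta=A_{k(h)}^3\,c_l^3\,\zeta(s)^3\,\Psi(2^sh)\,a_l^3\nabla\theta_l .$$
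For the terms of $b_0$, the factor $A_{k(h)}$ is replaced by $1$. By periodicity and the choice of $\zeta$,
$$c_l^3\int_{I_l}\zeta(s)^3\Psi(2^sh)\,dm_1=c_l^3\,\frac{m_1(I_l)}3\int_0^1\Psi(2^s)\,ds=1 .$$
Summing over $l$ proves the lemma. ∎

### A.4. Proof of Theorems 3.1 and 3.2

**Proof of Theorem 3.2.** In (a), the fluxes are uniformly bounded. Extract a weak-$*$ convergent subsequence and apply Proposition 3.5. For (b), apply Lemma 4.1 with $\alpha=1/3$, $b_0=b$, $b_1=0$ and $A=0$, and then Proposition 3.5. ∎

**Proof of Theorem 3.1.** In (a), the fluxes tend to zero uniformly, so Proposition 3.5 applies with $b=0$.

For (b), let $L\phi=\lambda\phi$. Let $\phi^*$ be the left eigenfunctional with $\phi^*(\phi)=1$; it has a smooth density. By Lemma 2.4, $\lambda_\epsilon=\epsilon^{-1}\log z$ tends to $\lambda$, and $P$ has left eigenfunctionals $\phi_\epsilon^*\to\phi^*$ in norm. Since $1/3<\alpha<1$, we have $\eta=o(h^{3\alpha-1})$. Apply (A.7) to $\phi$ with $n=\lfloor1/\epsilon\rfloor$, and then apply $\phi^*_\epsilon$:
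$$(z^n-e^{n\epsilon\lambda})\,\phi^*_\epsilon(\phi)=\epsilon\sum_{j=1}^{n-1}z^{n-1-j}e^{j\epsilon\lambda}\,\phi^*_\epsilon(\mathcal J\phi)+o(h^{3\alpha-1}).$$
The left side is $(e^\lambda+o(1))(\lambda_\epsilon-\lambda)$, and the coefficient of $\phi^*_\epsilon(\mathcal J\phi)$ tends to $e^\lambda$. Since $\mathcal J\phi=O(h^{3\alpha-1})$,
$$\lambda_\epsilon-\lambda=\phi^*(\mathcal J\phi)+o(h^{3\alpha-1}).$$
This proves (b).

For (c), use Lemma 4.1 with $b_0=b$, $b_1=0$ and $A=0$. Then $h^{1-3\alpha}\mathcal J\phi\rightharpoonup b\phi$, which gives $c=\phi^*(b\phi)$. Suppose this vanished for every smooth real $b$. Then $\nabla\phi=0$ on the open set where the density of $\phi^*$ is nonzero. On that set $\lambda\phi=L\phi=0$, which contradicts $\phi^*(\phi)=1$. ∎

### A.5. Proof of Theorem 3.3

The following is a version of Witten localization [13, 14]. We include a direct proof. All geometric quantities here refer to $g$.

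**Lemma A.6.** There is $V\in C^\infty(M)$ with the following properties as $\sigma\to\infty$. The probability measure $\gamma_\sigma\propto e^{-\sigma V}d\mathrm{vol}$ converges weakly to the normalized volume of $\Sigma$. For each $k$, the $k$th eigenvalue $\lambda_k(\sigma)$ of $-\Delta_g+\sigma\nabla V\cdot\nabla$ converges to $\lambda_k(\Sigma)$.

*Proof.* Let $\varrho$ be the distance to $\Sigma$, and fix a small $r_0$. Solve $\Delta u=-1$ on $\{\varrho>r_0\}$ with zero boundary values. By the maximum principle and Hopf's lemma, $u>0$ inside, and $\partial_\varrho u>0$ on a collar $r_0\le\varrho\le r_1$. Let $\chi(\varrho)$ be a smooth nondecreasing cutoff that rises from $0$ to $1$ inside the collar, and set
$$V=(1-\chi)\varrho^2+\chi\,(u+r_1^2).$$
Then $V=\varrho^2$ near $\Sigma$ and $V>0$ off $\Sigma$, which gives the limit of $\gamma_\sigma$. Also $\partial_\varrho V>0$ on the collar, so $\Delta V=-1$ at every critical point outside $\Sigma$.

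The operator is self-adjoint on $L^2(\gamma_\sigma)$, with form $Q(f)=\int|\nabla f|^2d\gamma_\sigma$. Extend eigenfunctions of $\Sigma$ constantly along normal discs and cut them off. The min–max principle then gives $\limsup\lambda_k(\sigma)\le\lambda_k(\Sigma)$.

For the reverse inequality, fix $r<r_0$. Let $f$ be a unit vector in the span of the first $k+1$ eigenfunctions, so that $Q(f)\le\lambda_k(\sigma)\le C$. For any smooth $F$, substituting $F=e^{\sigma V/2}\psi$ and integrating by parts gives
$$Q(F)\ge\int\Big(\frac{\sigma^2}4|\nabla V|^2-\frac\sigma2\Delta V\Big)F^2\,d\gamma_\sigma .$$
For large $\sigma$, the bracket is at least $\sigma/4$ on $\{\varrho\ge r/2\}$. Take $F$ to be $f$ times a cutoff that is supported there and equals $1$ on $\{\varrho\ge r\}$. This gives
$$\int_{\varrho\ge r}f^2\,d\gamma_\sigma\le C_r/\sigma .$$

On $\{\varrho<r\}$, the metric agrees up to a factor $1+O(r)$ with the connection metric on the normal disc bundle. Up to a factor $1+O(r)+o(1)$, the measure $\gamma_\sigma$ is the normalized volume of $\Sigma$ times the normalized Gaussian $e^{-\sigma|v|^2}dv$ on each disc. Let $\bar f$ be the Gaussian average of $f$ over each disc.

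The Gaussian restricted to a ball satisfies the Poincaré inequality with constant $1/(2\sigma)$ [17]. Together with the preceding estimate, this gives
$$\int_\Sigma\bar f^2\ge1-Cr-o(1).$$
Parallel transport preserves the measures on the discs, so $\nabla\bar f$ is the average of the horizontal gradient of $f$. Jensen's inequality gives
$$\int_\Sigma|\nabla\bar f|^2\le(1+Cr+o(1))\,\lambda_k(\sigma).$$
Thus $f\mapsto\bar f$ is injective on the span. Apply the min–max principle on $\Sigma$, let $\sigma\to\infty$, and then let $r\to0$. ∎

**Proof of Theorem 3.3.** Use the construction of Section 4 with
$$\alpha=\tfrac13,\qquad b_0=\Delta_g-L,\qquad b_1=-\nabla^gV.$$
Then $L+b_0+\sigma b_1$ has eigenvalues $-\lambda_k(\sigma)$ and stationary law $\gamma_\sigma$. Fix $k_0$ so large that all the $q_A$ are as close to $1$ as required.

We claim that for each integer $\Lambda\ge1$ there is $h_\Lambda>0$ with the following property. Let $h<h_\Lambda$, let $A$ be admissible with $A_{k(h)}\le\Lambda$, and put $\sigma=A_{k(h)}^3$. Then the operator $P$ built from $q_A$ satisfies
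$$|\epsilon^{-1}\log z_k+\lambda_k(\sigma)|\le1/\Lambda\qquad(0\le k\le\Lambda), \tag{A.10}$$
and its stationary law is within $1/\Lambda$ of $\gamma_\sigma$ in total variation.

If not, there is a sequence of counterexamples with $h\to0$ and $\sigma\to\sigma_\infty\le\Lambda^3$. By Lemma 4.1 and Proposition 3.5, AD converges along this sequence to $L+b_0+\sigma_\infty b_1$. Lemma 2.4 gives convergence of the eigenvalues. It also gives convergence of the projection onto constants, which is integration against the stationary law. Since $\lambda_k(\sigma)$ and $\gamma_\sigma$ are continuous in $\sigma$, this is a contradiction.

We may take $h_\Lambda$ strictly decreasing to zero. Let $\Lambda(h)$ be the largest $\Lambda$ with $h<h_\Lambda$, so that $\Lambda(h)\to\infty$ as $h\to0$. Choose one admissible sequence $A$ that tends to infinity so slowly that
$$A_{k(h)}\le\min\{\Lambda(h),\ \omega(h)h^{-1/3}\}$$
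for all small $h$. This is possible because the right side tends to infinity and $\sum1/k$ diverges.

Set $q_1=q_A$. Lemma 4.1 gives $\omega_q(h)=O(\omega(h))$. As $h\to0$, (A.10) holds with $\Lambda=\Lambda(h)\to\infty$ and $\sigma=A_{k(h)}^3\to\infty$. Lemma A.6 now gives both limits for $P$, and Lemma 2.2 transfers the eigenvalues to $D$. ∎
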